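\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{theoremA}{Theorem A}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\pb}{\mathscr P}
\newcommand{\St}{\mathscr S}
\newcommand{\Y}{\mathscr Y}
\newcommand{\A}{\mathscr A}
\newcommand{\W}{\mathscr W}
\newcommand{\LL}{\mathscr L}
\newcommand{\La}{\Lambda}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}

\title{The delays at which Markov controls are optimal in finite continuous-time Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

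\begin{document}
\maketitle

\begin{abstract}
This paper studies continuous-time Markov decision processes with finitely many states and actions and rational, time-independent data, in which the controller learns the state after a delay $r$. Fix a rational horizon $T\geq2$. We prove that a subset of $(0,1)$ is, for some such process, the set of delays at which history-dependent controls have a strictly smaller value than Markov controls if and only if it is the union of a recursively enumerable family of rational open intervals. Four actions suffice, and the construction also works for discounted and average costs. Consequently, there is one process for which no algorithm decides, given $n$, whether a Markov control is optimal at delay $1/n$, and another for which no algorithm finds an optimal control. On the positive side, for discounted problems with unique optimal actions we give an explicit delay below which the undelayed optimal rule stays optimal. Finally, if the cost may depend on time, approximating the finite-horizon value is NP-hard even for fixed transition rates.
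\end{abstract}

\section{Introduction}

\noindent Continuous-time Markov decision processes (CTMDPs) are a standard model for controlled queues and populations, see \cite{GH}. In such systems it takes time to measure the state and to transmit a decision. With this motivation, Liao and Shao \cite{LS} studied controls of the form
\[
\mu_t=h(t,\La_t,\La_{t-r},\ldots,\La_{t-mr}),
\]
where $(\La_t)$ is the controlled process. Through a Hamilton--Jacobi--Bellman equation they concluded that some Markov control is optimal in this class. Their equation does not involve $r$, because the current state $\La_t$ is among the arguments of $h$. In this work we remove that argument, as the motivation requires. At time $t$ the controller knows the trajectory only up to time $t-r$, and a Markov control is one of the form $h(t,\La_{t-r})$.

A basic question, raised explicitly in \cite{LS}, is under which conditions history-dependent and Markov controls give the same value. Without delay the answer is essentially always; see Derman and Strauch \cite{DS} for discrete time and Feinberg, Mandava and Shiryaev \cite{FMS} for continuous time. For finite models and a finite horizon, Miller \cite{M} obtained an optimal Markov control that is piecewise constant in time. Unbounded rates are treated in \cite{GHH}. Building on Miller's theorem, Majumdar, Salamati and Soudjani \cite{MSS} showed for time-bounded reachability that both the threshold problem and the existence of a stationary optimal control are decidable, assuming Schanuel's conjecture.

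Delay has been studied mostly in discrete time. There, adding the pending actions to the state produces a larger finite decision process \cite{AN,KE}. An optimal policy can therefore be computed, although the problem is NP-hard \cite{WNLL}. Derman, Dalal and Mannor \cite{DDM} argue that Markov policies still suffice, by matching the joint law of the delayed state and the current action. That law does not determine the cost, which also depends on the intervening actions, and we shall see that sufficiency fails in our setting. In continuous time, Zhong and Ouyang \cite{ZO} recently found the first-order loss caused by a related restriction, namely holding actions fixed between sampling times.

In continuous time the pending actions form a function on an interval of length $r$. We show that this function can carry an unbounded amount of arithmetic, however small $r$ is. Call a subset of $(0,1)$ \emph{effectively open} if it is the union of a recursively enumerable family of open intervals with rational endpoints. The main contributions are as follows.

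(i) For every effectively open $O\subset(0,1)$ we construct a finite model with four actions and rational, time-independent data that behaves as follows for $0<r<1$ (Theorem \ref{main}). If $r\notin O$, a stationary rule applied to $\La_{t-r}$ is optimal. If $r\in O$, Markov controls have a strictly larger value than history-dependent ones, and so do the controls that use all the samples $\La_{t-r},\La_{t-2r},\ldots$. The same model works for every horizon $T\geq2$, every discount rate, and the average cost.

(ii) For a finite rational horizon no other sets occur (Theorem \ref{converse}). Thus, for rational $T\geq2$, we determine exactly the possible sets of delays in $(0,1)$ at which Markov controls suffice. The Cantor set and the set of reciprocals of the primes are examples.

(iii) It follows that the question of \cite{LS} admits no necessary and sufficient condition that an algorithm can check, once the current state is withheld. This holds for a single model, with the delay as the only input. Optimal controls cannot be computed either, and the finite-horizon threshold problem is undecidable (Corollary \ref{undec}). These statements are unconditional.

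(iv) A simple sufficient condition does exist for discounted costs: the undelayed optimal actions are unique and the delay is below an explicit bound (Proposition \ref{margin}). For costs that depend on time, the Appendix shows that even approximating the finite-horizon value is NP-hard.

The models in (i) have many states, they have ties between actions, and the gaps between values may be very small. They are not meant to be typical.

Several ingredients are classical. Products of iterated integrals are governed by the shuffle formula \cite{Ree}, and finite combinations of iterated integrals are outputs of bilinear systems \cite{Fl}. Hilbert's tenth problem has been transferred to differential equations \cite{Ad}, digitized quantum control \cite{BP}, subword counts \cite{Se} and graph densities \cite{HN,BRW}. Section 4 follows the strategy of the last two papers, which is to locate the integers inside a continuous family of moments. Undecidability is also known for partially observed problems with an infinite horizon \cite{MHC}, while their discrete-time finite-horizon versions are decidable \cite{PT}. The new steps here are an exact way of charging a delayed controller a prescribed cost for its pending actions, a cost that tests the length of the delay for membership in $O$, and the coupling of this test with a task that requires memory.

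The paper is organized as follows. Section 2 defines the controls and the criteria. Section 3 realizes costs on the pending actions, and Section 4 constructs the cost attached to $O$. Section 5 proves the characterization and its consequences. Section 6 gives the sufficient condition.

\section{Formulation and assumptions}

\noindent A \emph{model} consists of a state space $\St$, an initial state $i_0$, an action space $U$, conservative rate matrices $Q(a)=(q_{ij}(a))$, $a\in U$, and a cost rate $f(i,a)\geq0$.

\medskip
\noindent\textbf{Assumptions}:
\begin{itemize}
\item[(H1)] $\St$ and $U$ are finite, and $Q$ and $f$ do not depend on time.
\item[(H2)] All the numbers $q_{ij}(a)$ and $f(i,a)$ are rational.
\end{itemize}

Functions of an action are extended to the set $\pb(U)$ of probability measures on $U$ by integration. We fix a rational $M>0$ with $M\geq\max_{i,a}|q_{ii}(a)|$, and we write $\mathscr D$ for the space of right-continuous step paths in $\St$.

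\begin{definition}
A control with delay $r>0$ is a measurable map $h:[0,\infty)\times\mathscr D\to\pb(U)$, which at time $t$ prescribes
\[
\mu_t=h\big(t,\La_{\cdot\wedge(t-r)^+}\big).
\]
The set of these controls is denoted by $\Pi_r$. We use two kinds of subclasses.
\begin{itemize}
\item[$(i)$] For $1\leq m\leq\infty$, a control is in $\Pi_r^m$ if $\mu_t$ depends only on $t$ and the samples $\La_{(t-jr)^+}$ with integer $1\leq j\leq m$. The elements of $\Pi_r^1$ are called Markov controls.
\item[$(ii)$] For $r\leq L<\infty$, a control is in $\Pi_r[L]$ if $\mu_t$ depends only on $t$ and the path of $\La$ on $[(t-L)^+,(t-r)^+]$.
\end{itemize}
\end{definition}

The process is constructed by uniformization. It starts at $i_0$, and at each epoch $t$ of a Poisson process of rate $M$ it moves according to the stochastic matrix $\mathrm{Id}+Q(\mu_t)/M$. Its natural filtration is $(\F_t)$. Earlier decisions are functions of the observed path, so a control in $\Pi_r$ has access to them.

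\begin{example}
A rule $a:\St\to U$ defines the stationary Markov control $\mu_t=\delta_{a(\La_{(t-r)^+})}$, which we call the delayed rule $a$. For finite $m$, the class $\Pi_r^m$ is the class of \cite{LS} with the current state removed. On a horizon $T\leq L$, the class $\Pi_r[L]$ is all of $\Pi_r$.
\end{example}

We consider the finite-horizon, discounted and average criteria. The cost $J(h)$ is, respectively,
\[
\E\int_0^Tf(\La_t,\mu_t)\dd t,\qquad
\E\int_0^\infty\e^{-\alpha t}f(\La_t,\mu_t)\dd t,\qquad
\limsup_{s\to\infty}\frac1s\,\E\int_0^sf(\La_t,\mu_t)\dd t,
\]
where $\alpha>0$. In the last two cases we put $T=\infty$. The infima of $J$ over $\Pi_r$, $\Pi_r^m$ and $\Pi_r[L]$ are denoted by $V_r$, $V_r^m$ and $V_r[L]$. To treat the three criteria together we set, respectively,
\begin{equation}\label{phi}
\phi(t)=T-t,\qquad \phi(t)=\e^{-\alpha t}/\alpha,\qquad \phi(t)=1.
\end{equation}
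Thus $\phi(t)$ is the cost of paying at unit rate from time $t$ on.

\section{Realization of costs on the pending actions}

\noindent Let $u=(u^1,\ldots,u^k):[0,\infty)\to[0,1]^k$ be measurable, and put $u^0=1$. For words $w$ over the alphabet $\{0,\ldots,k\}$ define
\[
I_\emptyset=1,\qquad I_{wj}(u;s,t)=\int_s^tI_w(u;s,x)\,u^j_x\dd x.
\]
In particular $I_0=t-s$. Let $\A_k$ be the set of rational linear combinations of the $I_w$ with $w\neq\emptyset$. It is closed under multiplication, since $I_wI_{w'}$ is the sum of the iterated integrals over all shuffles of $w$ and $w'$ \cite{Ree}.

Let $(Y_t)$ be an uncontrolled Markov chain with rational rates and a fixed initial state in a finite set $\Y$. Let $\Psi_y=\sum_w\psi_y(w)I_w\in\A_k$ for $y\in\Y$. We build a model in which the controller is in effect charged $\Psi_{Y_{t-r}}(u;t-r,t)$ at time $t$. The idea is that a test starts at a random time and reads the controller's actions. The controller can stop the test as soon as it learns of it, so the test lasts exactly $r$, although the model does not depend on $r$.

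Let $D$ bound the lengths of the words occurring in the $\Psi_y$. Let $\W$ consist of the words of length at most $D$ and an extra symbol $\dagger$. We put $wj=\dagger$ if $w$ has length $D$ or $w=\dagger$, and $\psi_y(\emptyset)=\psi_y(\dagger)=0$. Take $U=\{0,1\}^k$, write $a_0=1$, and define
\[
\LL_a\psi(w)=\sum_{j=0}^ka_j\psi(wj)-(k+3)\psi(w).
\]
Fix a rational $\epsilon>0$ such that $\epsilon|\psi_y|\leq1$ and $\epsilon|\LL_a\psi_y|\leq1$ everywhere. The state space is
\[
\St=\Y\cup(\Y\times U\times\W)\cup\{\mathsf{ok},\mathsf{fail}\},\qquad i_0=Y_0.
\]
We call $(y,c,w)$ a \emph{test state with label $c$}. Under action $a$ the rates and costs are as follows.
\begin{enumerate}
\item In $\Y$ the cost is zero and the process moves like $Y$. In addition, it jumps from $y$ to $(y,c,\emptyset)$ at rate $2^{-k}$ for each $c\in U$.
\item In $(y,c,w)$ with $w\neq\dagger$, for each $0\leq j\leq k$ the last coordinate changes to $wj$ at rate $a_j$ and to $\dagger$ at rate $1-a_j$.
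\item Every test state $(y,c,w)$ leads to $\mathsf{fail}$ at rate $b$ and to $\mathsf{ok}$ at rate $2-b$, and has cost rate $f$, where
\[
b=\mathbf 1_{\{a\neq c\}}\big(1+\epsilon\LL_a\psi_y(w)\big),\qquad
f=\mathbf 1_{\{a\neq c\}}\big(1-\epsilon\psi_y(w)\big).
\]
\item The states $\mathsf{ok}$ and $\mathsf{fail}$ are absorbing, with cost rates $0$ and $1$.
\end{enumerate}
This model satisfies (H1) and (H2).

Call a control \emph{cautious} if $\mu_t=\delta_c$ whenever $\La_{(t-r)^+}$ is a test state with label $c$. The \emph{input} of $h\in\Pi_r$ is the process
\[
u^j_t=h\big(t,Y_{\cdot\wedge(t-r)^+}\big)(\{a:a_j=1\}),\qquad 1\leq j\leq k.
\]
It describes what $h$ does as long as it has seen no test. By taking product measures, every measurable $[0,1]^k$-valued function of $(t,Y_{\cdot\wedge(t-r)^+})$ is seen to be the input of a cautious control.

\begin{proposition}\label{real}
Consider any of the three criteria and let $0<r<T$. There is a constant $B_r$ such that every $h\in\Pi_r$ with input $u$ satisfies
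\begin{equation}\label{red}
J(h)\geq B_r+\int_r^T\rho_r(t)\,\E\,\Psi_{Y_{t-r}}(u;t-r,t)\dd t,
\end{equation}
with equality if $h$ is cautious. Here $\rho_r(t)=\gamma\epsilon\,\e^{-(k+3)r}\e^{-(t-r)}\phi(t)$ and $\gamma=1-2^{-k}$. The weight $\rho_r$ is positive and integrable on $(r,T)$.
\end{proposition}

\begin{proof}
Put $b=0$ outside the test states. Then $\p(\La_t=\mathsf{fail})=\E\int_0^tb(\La_s,\mu_s)\dd s$, so the state $\mathsf{fail}$ contributes $\E\int_0^T\phi(t)b(\La_t,\mu_t)\dd t$ to $J(h)$. Costs in test states have weight $-\phi'(t)$. This is also true for the average criterion, because the expected time spent in test states is finite. Hence
\[
J(h)=\E\int_0^T\ell(t,\La_t,\mu_t)\dd t,
\]
where $\ell=0$ outside the test states, and on them $\ell=\phi b-\phi'f\geq0$. Explicitly,
\begin{equation}\label{ell}
\ell\big(t,(y,c,w),a\big)=\mathbf 1_{\{a\neq c\}}\Big[\phi(t)-\phi'(t)+\epsilon(\partial_t+\LL_a)\big(\phi(t)\psi_y\big)(w)\Big].
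\end{equation}

The rates out of $\Y$ are uncontrolled. We may therefore construct $\La$ from $Y$, an exponential time $\tau$ of mean one and a uniform label $c$, all independent, so that $\La=Y$ on $[0,\tau)$ and $\La_\tau=(Y_\tau,c,\emptyset)$.

The times $t\geq\tau+r$ contribute a nonnegative amount to $J(h)$. If $\La_t$ is a test state at such a time, then $\La_{t-r}$ is a test state with the same label. So this contribution vanishes when $h$ is cautious.

For $t<\tau+r$ we have $\mu_t=h(t,Y_{\cdot\wedge(t-r)^+})$. Given $(Y,\tau,c)$, this is a deterministic function of $t$ that does not depend on $c$. For $\tau\leq t\leq\tau+r$, let $p_t(w)$ be the conditional probability that $\La_t=(Y_\tau,c,w)$. The total exit rate from a test state with $w\neq\dagger$ is $k+3$. The forward equations for words are therefore
\[
\dot p_t(\emptyset)=-(k+3)p_t(\emptyset),\qquad
\dot p_t(wj)=u^j_tp_t(w)-(k+3)p_t(wj).
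\]
Since absorption occurs at rate $2$ from every test state, we obtain
\[
p_t(w)=\e^{-(k+3)(t-\tau)}I_w(u;\tau,t)\quad(w\neq\dagger),\qquad
\sum_{w\in\W}p_t(w)=\e^{-2(t-\tau)}.
\]
In particular $p_t$ does not depend on $c$, so averaging \eqref{ell} over $c$ replaces the indicator by $\gamma$. Put
\[
z_t=\sum_wp_t(w)\psi_{Y_\tau}(w)=\e^{-(k+3)(t-\tau)}\Psi_{Y_\tau}(u;\tau,t).
\]
The forward equations give $\dot z_t=\sum_wp_t(w)\LL_{\mu_t}\psi_{Y_\tau}(w)$. Thus, for almost every $t\in(\tau,(\tau+r)\wedge T)$,
\[
\E\big[\ell(t,\La_t,\mu_t)\,\big|\,Y,\tau\big]
=\gamma(\phi-\phi')(t)\,\e^{-2(t-\tau)}+\gamma\epsilon\,\frac{\mathrm d}{\mathrm dt}\big(\phi(t)z_t\big).
\]
The first term yields the constant
\begin{equation}\label{B}
B_r=\gamma\int_0^T\e^{-s}\int_s^{(s+r)\wedge T}(\phi-\phi')(t)\,\e^{-2(t-s)}\dd t\dd s.
\end{equation}
We have $z_\tau=0$, and $\phi(T)=0$ if $T<\infty$. So the second term integrates to $\gamma\epsilon\,\phi(\tau+r)z_{\tau+r}$ if $\tau+r<T$, and to zero otherwise. Integrating over $t=\tau+r$ gives \eqref{red}.
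\end{proof}

\section{A cost that tests the length of the delay}

\noindent We use the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat} in the following form. For every recursively enumerable $E\subset\Z^2$ there is a polynomial $P(z_1,\ldots,z_d)$ with integer coefficients such that $(z_1,z_2)\in E$ if and only if $P(z_1,\ldots,z_d)=0$ for some integers $z_3,\ldots,z_d$. The controller will exhibit a solution through the frequencies of a periodic input.

\begin{proposition}\label{arith}
For every effectively open $O\subset(0,1)$ there is $F\in\A_1$ with the following properties for all $r\in(0,1)$.
\begin{itemize}
\item[$(i)$] If $u$ is $r$-periodic, then $F(u;t-r,t)$ does not depend on $t$. If $u$ is constant, it is zero.
\item[$(ii)$] The minimum $-\kappa(r)$ of $F(u;0,r)$ over measurable $u:[0,r]\to[0,1]$ is attained. Moreover, $\kappa(r)>0$ for $r\in O$ and $\kappa(r)=0$ for $r\notin O$.
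\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Step 1.} We find spectral moments in $\A_1$. For integers $n,l\geq1$ put
\[
\hat u(n)=\int_0^1u_{rx}\,\e^{-2\pi\mathrm inx}\dd x,\qquad
\beta_l(u)=\sum_{n\geq1}\frac{|\hat u(n)|^2}{(4\pi^2n^2)^l}.
\]
The Bernoulli polynomial $\mathsf B_{2l}$ has degree $2l$ and rational coefficients, and
\[
2\sum_{n\geq1}\frac{\cos2\pi nx}{(2\pi n)^{2l}}=\frac{(-1)^{l+1}}{(2l)!}\,\mathsf B_{2l}(x),\qquad 0\leq x\leq1.
\]
Consequently,
\[
r^{2l+2}\beta_l(u)=\frac{(-1)^{l+1}}{(2l)!}\iint_{0<s<t<r}r^{2l}\,\mathsf B_{2l}\Big(\frac{t-s}r\Big)u_su_t\dd s\dd t.
\]
Now $r=I_0$, and $\iint_{0<s<t<r}(t-s)^ju_su_t\dd s\dd t=j!\,I_{10\cdots01}$, with $j$ zeros. Hence $r^{2l+2}\beta_l$ is given by an element of $\A_1$ that does not depend on $r$.

\textbf{Step 2.} We define $F$. The set
\[
E=\Big\{(p,q)\in\Z^2:\ q\geq1,\ \Big[\frac{p-1}q,\frac{p+1}q\Big]\subset O\Big\}
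\]
is recursively enumerable, because a compact subinterval of $O$ is covered by finitely many of the enumerated intervals. Choose $P$ for $E$ as above and put $N=3d+1$. For variables $\lambda=(\lambda_0,\ldots,\lambda_N)$ write
\[
x_j=\lambda_j/\lambda_0,\qquad z_l=x_{3l-2}+x_{3l-1}-x_{3l}\quad(1\leq l\leq d),
\]
and define the Laurent polynomials
\begin{align*}
\Gamma(r;\lambda)&=P(z)^2+(z_2r-z_1)^2+\frac{\lambda_0}{100}-1,\\
\Theta(\lambda)&=x_N-\prod_{j=1}^{N-1}x_j^{N+j},\\
W(\lambda)&=\prod_{i<j}(\lambda_i-\lambda_j)\prod_{\sigma\neq\mathrm{id}}\Theta(\lambda_{\sigma(0)},\ldots,\lambda_{\sigma(N)}).
\end{align*}
Here $\sigma$ runs over the permutations of $\{0,\ldots,N\}$. Let $S=(\lambda_0\cdots\lambda_N)^{-K}\,\Gamma\,W^2$, with $K$ so large that every $\lambda_j$ has a negative exponent in every monomial of $S$. Put
\begin{equation}\label{G}
G(r,u)=\sum_{n_0,\ldots,n_N\geq1}S\big(r;4\pi^2n_0^2,\ldots,4\pi^2n_N^2\big)\prod_{j=0}^N|\hat u(n_j)|^2.
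\end{equation}
The series converges absolutely by Parseval's identity. Summing one monomial at a time shows that $G$ is a rational polynomial in $r$ and finitely many $\beta_l$, homogeneous of degree $N+1$ in the $\beta_l$. By Step 1, for a large integer $K'$ there is $F\in\A_1$ with $F(u;0,r)=r^{K'}G(r,u)$ for all $r$ and $u$.

Translating an $r$-periodic function does not change $|\hat u(n)|$, and these numbers vanish for constant $u$. This proves $(i)$ and shows that $\kappa\geq0$. Each $\beta_l$ is weakly continuous on the weakly compact set $\{0\leq u\leq1\}\subset L^2[0,r]$, so the minimum is attained.

\textbf{Step 3.} Suppose that $G(r,u)<0$ for some $u$. Then $\Gamma(r;\lambda)<0$ at a point with $\lambda_j=4\pi^2n_j^2$. Since $16\pi^2>100$, we have $n_0=1$. Hence the $x_j=n_j^2$ and the $z_l$ are integers. Now $P(z)^2<1$ gives $P(z)=0$, so $(z_1,z_2)\in E$. Since also $|z_2r-z_1|<1$, we get $r\in O$.

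\textbf{Step 4.} Conversely, let $r\in O$. For large $q$ and an integer $p$ with $|qr-p|\leq1/2$, we have $(p,q)\in E$. Take an integer zero $z$ of $P$ with $(z_1,z_2)=(p,q)$. For every large integer $a$ with $a-z_l$ odd,
\[
z_l=a^2+b^2-(b+1)^2,\qquad\text{where } b=(a^2-z_l-1)/2>a.
\]
So we can choose integers $1=n_0<n_1<\cdots<n_{N-1}$ with $z_l=n_{3l-2}^2+n_{3l-1}^2-n_{3l}^2$ for all $l$. Put $n_N=\prod_{j=1}^{N-1}n_j^{N+j}$ and $\lambda^*_j=4\pi^2n_j^2$. Then
\[
\Theta(\lambda^*)=0,\qquad \Gamma(r;\lambda^*)\leq\frac14+\frac{4\pi^2}{100}-1<0.
\]

We claim that $\Theta$ vanishes at no other permutation of $\lambda^*$. Write $g_j=\log n_j$, $e_j=N+j$ and $C=\sum_{j=1}^{N-1}e_j$. Then $0=g_0<\cdots<g_N=\sum_{j=1}^{N-1}e_jg_j$. Vanishing at the permutation $\sigma$ means that
\begin{equation}\label{perm}
g_{\sigma(N)}+(C-1)g_{\sigma(0)}=\sum_{j=1}^{N-1}e_jg_{\sigma(j)}.
\end{equation}
If $\sigma(j)=N$ for some $0<j<N$, the left side is at most $Cg_{N-1}$. The right side is then at least $e_1g_N\geq e_1e_{N-1}g_{N-1}>Cg_{N-1}$, which is impossible. Otherwise the left side is at least $g_N$. By the rearrangement inequality the right side is at most $g_N$, with equality only if $\sigma$ fixes $1,\ldots,N-1$. The transposition of $0$ and $N$ violates \eqref{perm} because $C>2$. The claim follows.

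By the claim, $W(\lambda^*)\neq0$. On the other hand, $W$ vanishes at every other tuple with entries in $\{\lambda_0^*,\ldots,\lambda_N^*\}$. Indeed, the first product vanishes if an entry is repeated. At a nontrivial permutation of $\lambda^*$, the factor indexed by the inverse permutation equals $\Theta(\lambda^*)=0$. Now take
\[
u_t=\frac12+\frac1{2(N+1)}\sum_{j=0}^N\cos\frac{2\pi n_jt}r.
\]
This function has values in $[0,1]$. For it, exactly one term of \eqref{G} is nonzero, and that term is negative. Hence $\kappa(r)>0$.
\end{proof}

\section{The set of delays at which history helps}

\noindent We now multiply $F$ by the reward of a second task, in which the controller must remember the time of a jump. The second task matters precisely when $F$ can be made negative.

\begin{theorem}\label{main}
Let $O\subset(0,1)$ be effectively open. There are a model with four actions satisfying $\mathrm{(H1)}$ and $\mathrm{(H2)}$, and a rule $a^*:\St\to U$ that is optimal without delay, with the following properties. They hold for every finite horizon $T\geq2$, every discount rate and the average criterion, and for every $r\in(0,1)$.
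\begin{itemize}
\item[$(i)$] There is an optimal control in $\Pi_r$.
\item[$(ii)$] If $r\notin O$, the delayed rule $a^*$ is optimal in $\Pi_r$.
\item[$(iii)$] If $r\in O$, then $V_r^m>V_r$ for all $1\leq m\leq\infty$, and $V_r[L]>V_r$ for every finite $L$ with $r\leq L\leq T-r$.
\end{itemize}
\end{theorem}

\begin{proof}
Use the model of Section 3 with $k=2$. Let $Y$ start at $0$ and jump to the absorbing state $1$ at an exponential time $\zeta$ of mean one. Let $F$ be given by Proposition \ref{arith}, acting on $u^1$, and set
\[
\Psi_0=F\cdot\big(2I_0^2-I_0I_2\big),\qquad
\Psi_1=F\cdot\big(2I_0^2-(I_2-I_0/2)^2\big).
\]
Let $a^*$ be the label on test states and $(0,0)$ elsewhere. Without delay this rule has cost zero, so it is optimal.

Write
\[
Z_t=\int_{t-r}^tu^2_s\dd s,\qquad H_0(x)=rx,\qquad H_1(x)=(x-r/2)^2.
\]
Then $\Psi_y(u;t-r,t)=F(u^1;t-r,t)\,\big(2r^2-H_y(Z_t)\big)$, and the last factor is at least $r^2$.

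\textbf{Step 1.} We solve the second task. The jump of $Y$ becomes known at time $\theta=\zeta+r$. Let $v^*$ be the square wave that equals $1$ on the intervals $[\theta+jr,\theta+jr+r/2)$, $j\geq0$, and $0$ elsewhere. It is a function of $t$ and $Y_{\cdot\wedge(t-r)^+}$, and
\[
Z^*_t:=\int_{t-r}^tv^*_s\dd s=\min\{(t-\theta)^+,r/2\}.
\]
We claim that for every input and every $t\geq r$,
\begin{equation}\label{coerc}
\E\big[H_{Y_{t-r}}(Z_t)-H_{Y_{t-r}}(Z^*_t)\big]\geq\frac13\,\E(Z_t-Z_t^*)^2.
\end{equation}

Before time $\theta$, the input $u^2$ coincides with a deterministic function. Let $x\in[0,r]$ be the integral of that function over $[t-r,t]$. On $\{\theta>t\}$ we have $Z_t=x$ and $Z_t^*=0$, so the difference in \eqref{coerc} is $rx$. On $\{\theta\leq t\}$ the difference is
\[
(Z_t-Z_t^*)^2-(r-2Z_t^*)(Z_t-Z_t^*).
\]
The subtracted term vanishes if $\theta\leq t-r/2$. If $t-r/2<\theta\leq t$, then $Z_t\leq x+t-\theta=x+Z_t^*$, so that term is at most $rx$. Since $r<1$,
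\[
\p(t-r/2<\theta\leq t)\leq(\e^{r/2}-1)\,\p(\theta>t)\leq\tfrac23\,\p(\theta>t).
\]
The left side of \eqref{coerc} is therefore at least
\[
\tfrac13\,rx\,\p(\theta>t)+\E\big[(Z_t-Z_t^*)^2;\,\theta\leq t\big].
\]
As $rx\geq x^2$, the claim follows.

\textbf{Step 2.} We compute the value. Put
\begin{equation}\label{value}
J^*=B_r-\kappa(r)\int_r^T\rho_r(t)\,\E\big[2r^2-H_{Y_{t-r}}(Z^*_t)\big]\dd t.
\end{equation}
We have $F\geq-\kappa(r)$ on every interval of length $r$. Proposition \ref{real} and \eqref{coerc} then give, for all $h\in\Pi_r$,
\begin{equation}\label{excess}
J(h)\geq J^*+\frac{\kappa(r)}3\int_r^T\rho_r(t)\,\E(Z_t-Z_t^*)^2\dd t.
\end{equation}
Take for $u^1$ the $r$-periodic extension of a minimizer of $F$, and take $u^2=v^*$. By Proposition \ref{arith}$(i)$, $F(u^1;t-r,t)=-\kappa(r)$ for all $t\geq r$. A cautious control with this input has cost $J^*$. Hence $V_r=J^*$, and $(i)$ holds.

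The delayed rule $a^*$ is cautious and has input zero, so its cost is $B_r$. If $r\notin O$, then $\kappa(r)=0$ and $V_r=B_r$. This proves $(ii)$.

\textbf{Step 3.} Let $r\in O$. Suppose that $J(h_n)\to V_r$ for a sequence in one of the classes named in $(iii)$. Regard the second coordinate of the input of $h_n$ as a function $v_n(\zeta,t)$ on $(0,\infty)\times(0,T)$. Along a subsequence, $v_n$ converges weakly$^*$ in $L^\infty$ to some $v$ with values in $[0,1]$.

Since $\kappa(r)>0$, \eqref{excess} shows that $\int_{t-r}^tv_n(\zeta,s)\dd s\to Z_t^*$ in $L^2(\e^{-\zeta}\rho_r(t)\dd\zeta\dd t)$. By continuity in $t$, for almost every $\zeta$,
\[
\int_{t-r}^t(v-v^*)(\zeta,s)\dd s=0\qquad\text{for all }t\in[r,T).
\]
Taking $t=r$ gives $v=0=v^*$ almost everywhere for times in $[0,r]$. Differentiating in $t$ shows that $v-v^*$ is $r$-periodic. Thus $v=v^*$ almost everywhere.

Consider the rectangle
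\[
0<\zeta<2r/3,\qquad L+2r/3<t<L+r,
\]
where we put $L=r$ for the classes $\Pi_r^m$. On it we have $t<T$. A control in $\Pi_r[L]$ sees there the constant path $1$, and a control in $\Pi_r^m$ sees the samples $1,0,0,\ldots$. So $v_n$ does not depend on $\zeta$ on the rectangle, and neither does its weak$^*$ limit. But for each $t$ in this range, $v^*(\cdot,t)$ takes each of the values $0$ and $1$ on a subset of $(0,2r/3)$ of measure at least $r/6$. This contradiction proves $(iii)$.
\end{proof}

The next result shows that the hypothesis on $O$ cannot be weakened.

\begin{theorem}\label{converse}
Assume $\mathrm{(H1)}$ and $\mathrm{(H2)}$. For a finite rational horizon $T$ and finite $m$, the set $\{r\in(0,1):V_r^m>V_r\}$ is effectively open.
\end{theorem}

\begin{proof}
Let $N\geq MT$ and $d\geq1$ be integers, and put $\delta=T/N$. Consider the $N$-step decision process $(X_n)$ with transition matrices $\mathrm{Id}+\delta Q(a)$ and costs $\delta f$. Let $v_{N,d}$ be its value when the decision at step $n$ is a $\pb(U)$-valued function of $X_0,\ldots,X_{(n-d)^+}$. Let $v^m_{N,d}$ be its value when that decision is a function of $X_{(n-jd)^+}$, $1\leq j\leq m$. The cost is affine in each of the finitely many decision variables, so both values are attained by deterministic rules. They are therefore rational numbers that can be found by enumeration.

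We show that
\begin{equation}\label{disc}
|V_r-v_{N,d}|+|V_r^m-v^m_{N,d}|\leq C\delta\qquad\text{for all positive } r\in[(d-1)\delta,d\delta].
\end{equation}
Here $C$ and the implied constants below are computable from $M$, $T$, $\max f$ and $m$.

\textbf{Step 1.} For $t\in[n\delta,(n+1)\delta)$, modify a control in $\Pi_r$ by giving it the path stopped at $(n-d)^+\delta$. Modify a control in $\Pi_r^m$ by giving it the samples $\La_{(n-jd)^+\delta}$. Call the results \emph{grid controls} of the first and second kind.

Each observation time has moved back by at most $(m+1)\delta$. So a control and its modification disagree at time $t$ only if the path jumps in a given set of length at most $m(m+1)\delta$. This has probability $O(\delta)$. Construct both processes from the same Poisson epochs and the same auxiliary variables. They can first separate only at an epoch at which the controls disagree, so their costs differ by $O(\delta)$. It therefore suffices to compare the infima over grid controls with the discrete values.

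\textbf{Step 2.} For a grid control put $X_n=\La_{n\delta}$, and let $\nu_n$ be the time average of $\mu_t$ over $[n\delta,(n+1)\delta)$. The control on this interval is $\F_{(n-d)^+\delta}$-measurable. Given $\F_{n\delta}$, the law of $X_{n+1}$ is row $X_n$ of $\mathrm{Id}+\delta Q(\nu_n)$, up to $O(\delta^2)$ in total variation. The conditional cost of the interval is $\delta f(X_n,\nu_n)+O(\delta^2)$.

If each $\nu_n$ is a function of $X_0,\ldots,X_n$, summing these errors shows that the continuous and discrete costs differ by $O(\delta)$. This applies to all grid controls of the second kind. It also applies to the piecewise constant grid control defined by any discrete policy. Hence $|V_r^m-v^m_{N,d}|=O(\delta)$ and $V_r\leq v_{N,d}+O(\delta)$.

For the remaining inequality we use the state augmentation of \cite{AN}. Put $W_N=0$ and
\[
W_n(i,\eta_0,\ldots,\eta_{d-1})=\min_{\eta_d\in\pb(U)}\Big\{\delta f(i,\eta_0)+\sum_j\big(\mathrm{Id}+\delta Q(\eta_0)\big)_{ij}W_{n+1}(j,\eta_1,\ldots,\eta_d)\Big\}.
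\]
Then $v_{N,d}=\min W_0(i_0,\cdot)$ and $0\leq W_n\leq T\max f$. Fix $\nu_n$ arbitrarily for $n\geq N$. Under any grid control, $\nu_n,\ldots,\nu_{n+d}$ are $\F_{n\delta}$-measurable. Thus $\widehat W_n=W_n(X_n,\nu_n,\ldots,\nu_{n+d-1})$ satisfies
\[
\widehat W_n\leq\E\Big[\int_{n\delta}^{(n+1)\delta}f(\La_t,\mu_t)\dd t+\widehat W_{n+1}\,\Big|\,\F_{n\delta}\Big]+O(\delta^2).
\]
Taking expectations and summing gives $v_{N,d}\leq V_r+O(\delta)$. This proves \eqref{disc}.

\textbf{Step 3.} Enumerate the pairs $(N,d)$. List the interval $((d-1)\delta,(d+1)\delta)\cap(0,1)$ if both $v^m_{N,d}-v_{N,d}$ and $v^m_{N,d+1}-v_{N,d+1}$ exceed $C\delta$. By \eqref{disc}, $V_r^m>V_r$ on every listed interval.

Conversely, let $V_r^m>V_r$ and take $d=\lceil r/\delta\rceil$. By \eqref{disc} at the delays $r$ and $d\delta$, both discrete gaps are at least $V_r^m-V_r-3C\delta$. So $r$ lies in a listed interval when $N$ is large.
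\end{proof}

Theorems \ref{main} and \ref{converse} together give the characterization.

\begin{corollary}\label{char}
Fix a rational horizon $T\geq2$ and a finite $m\geq1$. A set $O\subset(0,1)$ equals $\{r\in(0,1):V_r^m>V_r\}$ for some model satisfying $\mathrm{(H1)}$ and $\mathrm{(H2)}$ if and only if it is effectively open.
\end{corollary}

\begin{corollary}\label{undec}
In $(i)$ and $(ii)$, the criterion is any of those in Theorem \ref{main}, and the model has four actions and satisfies $\mathrm{(H1)}$ and $\mathrm{(H2)}$.
\begin{itemize}
\item[$(i)$] There is a model for which no algorithm decides, given $n\geq2$, whether $V^1_{1/n}=V_{1/n}$. The same holds for the existence of a Markov, or of a stationary Markov, control that is optimal in $\Pi_{1/n}$.
\item[$(ii)$] There is a model that has an optimal control in $\Pi_{1/n}$ for every $n\geq2$, but for which no algorithm, given $n$, returns a rational number within $1/3$ of
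\[
n\int_0^{1/n}\mu_t(\{a:a_2=1\})\dd t
\]
for some optimal control.
\item[$(iii)$] For $T=2$ it is undecidable, given a model satisfying $\mathrm{(H1)}$ and $\mathrm{(H2)}$ and rational numbers $r\in(0,1)$ and $c$, whether $V_r<c$.
\end{itemize}
\end{corollary}

\begin{proof}
For a recursively enumerable $K\subset\{2,3,\ldots\}$, the set
\[
O_K=\bigcup_{n\in K}\Big(\frac2{2n+1},\frac2{2n-1}\Big)
\]
is effectively open, and $1/n\in O_K$ if and only if $n\in K$. For $(i)$, apply Theorem \ref{main} to $O_K$ with $K$ not recursive.

For $(ii)$, take disjoint recursively enumerable sets $K,K'$ that no recursive set separates. Let $F,F'$ correspond to the disjoint sets $O_K,O_{K'}$ as in Proposition \ref{arith}. Use Section 3 with $k=2$, constant $Y$, and
\[
\Psi=I_2F+(I_0-I_2)F'.
\]
Let $r=1/n$. If $n\notin K\cup K'$, then $\Psi\geq0$ on intervals of length $r$, and a cautious control with input zero is optimal. If $n\in K$, then $F'\geq0$ on such intervals, so $\Psi\geq-\kappa(r)I_2\geq-\kappa(r)r$. Equality holds throughout for $u^2=1$ and a periodic minimizer $u^1$ of $F$. Thus an optimal control exists, and every optimal control has $u^2=1$ almost everywhere on $[0,r]$. If $n\in K'$, the same argument gives $u^2=0$. Comparing the output of the supposed algorithm with $1/2$ would separate $K$ from $K'$.

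For $(iii)$, take the model of $(i)$ and $r=1/n$. By \eqref{value}, $V_r<B_r$ if and only if $n\in K$. Evaluating \eqref{B} gives a finite sum $B_r=c_0+\sum_jc_j\e^{-s_j}$ with computable rationals $c_0$, $c_j$ and $s_j>0$. For each $j$, adjoin an independent uncontrolled two-state chain that is absorbed at rate $s_j/2$ and costs $c_js_j/2$ per unit time until then. It contributes $c_j(1-\e^{-s_j})$. Observing these chains does not help, as one sees by conditioning on their paths. Finally add a rational constant to make the cost rate nonnegative. The new value is $V_r-B_r+c$ for a computable rational $c$, and it is less than $c$ exactly when $n\in K$.
\end{proof}

\section{A sufficient condition for discounted costs}

\noindent In Theorem \ref{main}, the set $O$ may accumulate at zero. For discounted costs this can happen only if the undelayed problem has ties. Let $V_0(i)$ be the undelayed discounted value from state $i$, and put
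\[
A(i,a)=f(i,a)+\sum_jq_{ij}(a)V_0(j)-\alpha V_0(i).
\]
The optimality equation states that $\min_aA(i,a)=0$ for every $i$, see \cite{GH}.

\begin{proposition}\label{margin}
Assume $\mathrm{(H1)}$ and $|U|\geq2$. Suppose that $A(i,\cdot)$ has a unique zero $a^*(i)$ for each $i$. Let $A_-$ and $A_+$ be the smallest positive value and the largest value of $A$. If
\[
0<r\leq\frac{A_-}{A_+M(3+M/\alpha)},
\]
then the delayed rule $a^*$ is optimal in $\Pi_r$ for the discounted criterion.
\end{proposition}

\begin{proof}
Let $\tau_1<\tau_2<\cdots$ be the Poisson epochs and let $h\in\Pi_r$. Dynkin's formula and the compensation formula give
\[
J(h)-V_0(i_0)=\E\int_0^\infty\e^{-\alpha t}A(\La_t,\mu_t)\dd t
=\frac1M\,\E\sum_{n\geq1}\e^{-\alpha\tau_n}A(\La_{\tau_n-},\mu_{\tau_n}).
\]
Write $a_t^*=a^*(\La_{(t-r)^+})$ and $p_t=1-\mu_t(\{a_t^*\})$. Let $J_n$ be the last expression for the process that follows $h$ at the first $n$ epochs and $a_t^*$ afterwards. Then $J_0$ corresponds to the delayed rule, and $J_n\to J(h)-V_0(i_0)$.

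We have $A(\La_t,a_t^*)=0$ unless the process jumps in $(t-r,t]$. So, under the delayed rule, the conditional expectation of the terms after $\tau_n$ lies between $0$ and $\e^{-\alpha\tau_n}A_+r(1+M/\alpha)$. This expectation is the same function of the past for $J_n$ and $J_{n-1}$. The two transition laws at $\tau_n$ have total variation distance at most $p_{\tau_n}$. Therefore $J_n-J_{n-1}\geq M^{-1}\E[\e^{-\alpha\tau_n}\Delta_{\tau_n}]$, where the expectation is taken under $h$ and
\[
\Delta_t=A(\La_{t-},\mu_t)-A(\La_{t-},a^*_t)-p_tA_+Mr(1+M/\alpha).
\]
Summing gives $\lim_nJ_n-J_0\geq\E\int_0^\infty\e^{-\alpha t}\Delta_t\dd t$.

The variable $p_t$ is $\F_{(t-r)^+}$-measurable. Given $\F_{(t-r)^+}$, the event $\La_{t-}=\La_{(t-r)^+}$ has probability at least $1-Mr$. On this event the difference of the first two terms of $\Delta_t$ is at least $p_tA_-$. Off it, the difference is at least $-p_tA_+$. Hence
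\[
\E[\Delta_t\mid\F_{(t-r)^+}]\geq p_t\big(A_--A_+Mr(3+M/\alpha)\big)\geq0,
\]
which completes the proof.
\end{proof}

\section*{Appendix}

The discretization in Theorem \ref{converse} approximates the finite-horizon value, but its size grows at least exponentially with the reciprocal of the error. Without delay, Euler's scheme for the optimality equation takes polynomial time, also for costs that are Lipschitz in time as in \cite{LS}. We show that for such costs no polynomial scheme exists in the presence of delay, unless $\mathrm P=\mathrm{NP}$.

\begin{theoremA}
There are a fixed finite state space, four actions and fixed rational rates for which the following problem, with $T=2$, is NP-hard. The input is a rational $r\in(0,1)$, an integer $1/\varepsilon$ in unary, and a cost $f(t,i,a)\in[0,2]$ that is $1$-Lipschitz and piecewise polynomial in $t$ with rational data. The output is $V_r$ to within $\varepsilon$.
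\end{theoremA}

\begin{proof}
We reduce from graph $3$-colourability \cite{GJ}. Take the model of Section 3 with $k=2$, $D=25$ and constant $Y$, but set $b=0$. Let $\Psi(t)=\sum_{w\neq\emptyset}\psi(t,w)I_w$ have $C^2$ coefficients that vanish at $t=2$. Give the test states the cost
\[
\mathbf 1_{\{a\neq c\}}\big(1+\epsilon(\partial_t+\LL_a)\psi(t,w)\big),
\]
with $\epsilon$ small enough that it lies in $[0,2]$ and is $1$-Lipschitz. This has the form \eqref{ell}, with $1$ in place of $\phi-\phi'$ and $\psi(t,\cdot)$ in place of $\phi(t)\psi_y$. The proof of Proposition \ref{real} gives
\begin{equation}
V_r=B_r'+\tfrac34\,\epsilon\,\e^{-5r}\inf_u\int_r^2\e^{-(t-r)}\Psi(t)(u;t-r,t)\dd t,\tag{A.1}\label{A1}
\end{equation}
where $B_r'$ is \eqref{B} with $1$ in place of $\phi-\phi'$.

Let the graph have vertices $1,\ldots,n$ and edges $\{v_l,v_l'\}$, $1\leq l\leq e$, with $e\geq1$. Put
\[
r=\frac1{3e+2},\qquad\delta=\frac r{n+1},\qquad\eta=\frac\delta{20},\qquad t_l=3lr.
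\]
With $x(t)=\int_0^t(2u^1_s-1)\dd s$, define
\[
\Delta_t=\frac{x(t)-x(t-r)}\eta,\qquad
\xi_t=\frac1\eta\Big(x(t)-\frac1r\int_{t-r}^tx(s)\dd s\Big),\qquad
R_t=\frac1\eta\int_{t-r}^tu_s^2\dd s.
\]
On $[t-r,t]$ these equal $(2I_1-I_0)/\eta$, $(2I_{01}-I_{00})/(r\eta)$ and $I_2/\eta$. Let $\chi_s(t)=\big((1-(t-s)^2/\eta^2)^+\big)^3$. Let $p(R,\xi)$ be the product of $(R-i)^2+(\xi-j)^2$ over the six pairs of distinct $i,j\in\{1,2,3\}$. Set
\[
\Psi(t)=\frac{I_0}r\Big\{(2-t)\Delta^2+\sum_{l=1}^e\Big[(\chi_{t_l}+\chi_{t_l+r+\delta})R^2+\chi_{t_l+v_l\delta}(R-\xi)^2+\chi_{t_l+v_l'\delta}\,p(R,\xi)\Big]\Big\}.
\]
This is nonnegative and involves only nonempty words of length at most $25$. Its coefficients and their first two derivatives are polynomially bounded in $n+e$, so $1/\epsilon$ can be taken polynomially bounded.

Suppose that $\mathrm{col}$ is a proper colouring with values in $\{1,2,3\}$. Choose $x$ to be $r$-periodic and $1$-Lipschitz, with $x(0)=0$ and mean zero, and equal to $\eta\,\mathrm{col}(v)$ within distance $\eta$ of $v\delta$ for each vertex $v$. One trapezoid of width $8\eta$ per vertex, followed by its negative, achieves this. Let $u^2$ be the indicator of the union of the intervals $[t_l+\eta,\,t_l+\eta+\eta\,\mathrm{col}(v_l)]$. Then every term of $\Psi$ vanishes, and $V_r=B_r'$.

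Conversely, put $\omega=1/(100e)$. The functions $\Delta,\xi,R$ have polynomially bounded values and Lipschitz constants. Hence there is an absolute integer $C$ such that, if the integral in \eqref{A1} is less than $(n+e)^{-C}$, then $|\Delta|\leq\omega$ on $[r,1]$ and, for every $l$:
\begin{itemize}
\item $R\leq\omega$ at the times $t_l$ and $t_l+r+\delta$;
\item $|R-\xi|\leq\omega$ at time $t_l+v_l\delta$;
\item $(R,\xi)$ is within $\omega$ of a pair of distinct colours at time $t_l+v_l'\delta$.
\end{itemize}
Since $u^2\geq0$, the first property shows that $R$ varies by at most $2\omega$ on $[t_l+\delta,t_l+r]$. Moreover,
\[
\xi_{t+r}-\xi_t=\Delta_{t+r}-\frac1r\int_t^{t+r}\Delta_s\dd s,
\]
so $|\xi_{t_l+v\delta}-\xi_{t_1+v\delta}|\leq6e\omega$ for all $l$ and $v$. For each edge, the pair $(\xi_{t_1+v_l\delta},\xi_{t_1+v_l'\delta})$ is therefore within $(6e+4)\omega\leq1/10$ of a pair of distinct colours in each coordinate. Rounding $\xi_{t_1+v\delta}$ gives a proper colouring of the non-isolated vertices.

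Thus $V_r=B_r'$ if the graph is $3$-colourable, and otherwise $V_r-B_r'$ is at least an inverse polynomial in $n+e$. The elementary integral $B_r'$ can be approximated to this accuracy in polynomial time, and the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ad} A. Adler, Some recursively unsolvable problems in analysis, Proc. Amer. Math. Soc. 22 (1969), 523--526.

\bibitem{AN} E. Altman, P. Nain, Closed-loop control with delayed information, ACM SIGMETRICS Perform. Eval. Rev. 20 (1992), 193--204.

\bibitem{BRW} G. Blekherman, A. Raymond, F. Wei, Undecidability of polynomial inequalities in weighted graph homomorphism densities, arXiv:2207.12378.

\bibitem{BP} D. I. Bondar, A. N. Pechen, Uncomputability and complexity of quantum control, arXiv:1907.10082.

\bibitem{DS} C. Derman, R. E. Strauch, A note on memoryless rules for controlling sequential control processes, Ann. Math. Statist. 37 (1966), 276--278.

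\bibitem{DDM} E. Derman, G. Dalal, S. Mannor, Acting in delayed environments with non-stationary Markov policies, ICLR 2021, arXiv:2101.11992.

\bibitem{FMS} E. A. Feinberg, M. Mandava, A. N. Shiryaev, Sufficiency of Markov policies for continuous-time jump Markov decision processes, arXiv:2003.01342.

\bibitem{Fl} M. Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, Bull. Soc. Math. France 109 (1981), 3--40.

\bibitem{GJ} M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

\bibitem{GH} X. Guo, O. Hern\'andez-Lerma, Continuous-Time Markov Decision Processes, Springer, 2009.

\bibitem{GHH} X. Guo, X. Huang, Y. Huang, Finite-horizon optimality for continuous-time Markov decision processes with unbounded transition rates, Adv. Appl. Probab. 47 (2015), 1064--1087.

\bibitem{HN} H. Hatami, S. Norine, Undecidability of linear inequalities in graph homomorphism densities, J. Amer. Math. Soc. 24 (2011), 547--565.

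\bibitem{KE} K. V. Katsikopoulos, S. E. Engelbrecht, Markov decision processes with delays and asynchronous cost collection, IEEE Trans. Automat. Control 48 (2003), 568--574.

\bibitem{LS} Z.-W. Liao, J. Shao, Viscosity solutions approach to finite-horizon continuous-time Markov decision process, arXiv:2003.13982.

\bibitem{MHC} O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence 147 (2003), 5--34.

\bibitem{MSS} R. Majumdar, M. Salamati, S. Soudjani, On decidability of time-bounded reachability in CTMDPs, ICALP 2020, arXiv:2006.05498.

\bibitem{Mat} Yu. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.

\bibitem{M} B. L. Miller, Finite state continuous time Markov decision processes with a finite planning horizon, SIAM J. Control 6 (1968), 266--280.

\bibitem{PT} C. H. Papadimitriou, J. N. Tsitsiklis, The complexity of Markov decision processes, Math. Oper. Res. 12 (1987), 441--450.

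\bibitem{Ree} R. Ree, Lie elements and an algebra associated with shuffles, Ann. of Math. 68 (1958), 210--220.

\bibitem{Se} S. Seki, Absoluteness of subword inequality is undecidable, arXiv:1108.2758.

\bibitem{WNLL} T. J. Walsh, A. Nouri, L. Li, M. L. Littman, Learning and planning in environments with delayed feedback, Auton. Agents Multi-Agent Syst. 18 (2009), 83--105.

\bibitem{ZO} T. Zhong, Y. Ouyang, The optimal cost of holding actions fixed in jump control, arXiv:2605.24878.

\end{thebibliography}

\end{document}
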